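# Capacitated Logit Assortment Optimization: Optimal Regret up to log log T

Claude

*Autonomous unpublished manuscript*

## Abstract

A retailer shows each customer at most $C$ of $N$ products, and customers choose according to a multinomial logit model with unknown weights $v$. Rusmevichientong, Shen and Shmoys bounded the regret over $T$ periods by $O(N^2\log^2T)$. Later work lowered the order to $\log T$. The general theory of structured bandits identifies the best coefficient $c^*(v)$ and leaves a remainder $o(\log T)$. We sharpen this remainder. A single policy, which knows neither the horizon nor any separation parameter, has regret at most $c^*(v)\log T+O(\log\log T)$ outside a closed set of weights of measure zero. It has regret at most $c^*(v)\log T+O(\sqrt{\log T})$ at every $v$, and it also satisfies a uniform gap-dependent guarantee. Every policy with such a guarantee has regret at least $c^*(v)\log T-O(\log\log T)$, and on a suitable instance at least $c^*(v)\log T+\Omega(\sqrt{\log T})$.

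## 1. Introduction

A retailer with limited display space learns what customers like only by showing them products, and each inferior display costs profit. The same tension arises when a web page has few advertising slots. Rusmevichientong et al. (2010) studied this problem under the multinomial logit (MNL) model. Their policy is tuned with a separation parameter of the instance and has regret at most $a_2N^2\log^2T$, where $a_2$ depends on the instance (their Theorem 3.4). We ask how far an instance-dependent bound of this kind can be improved.

### 1.1 The Model

There are $N$ products with known marginal profits $w_i\in(0,1]$ and an unknown preference vector $v\in\Theta=(0,\infty)^N$. The no-purchase option has $v_0=1$ and $w_0=0$. Let $\mathcal S$ be the family of assortments with at most $C$ products, where $2\le C\le N$. Write $V(S)=1+\sum_{i\in S}v_i$. A customer who is offered $S$ selects $i\in S\cup\{0\}$ with probability $p_v^S(i)=v_i/V(S)$. Define

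$$f_v(S)=\sum_{i\in S}w_ip_v^S(i),\qquad Z^*(v)=\max_{S\in\mathcal S}f_v(S),\qquad \Delta_S=Z^*(v)-f_v(S).$$

Let $\Delta(v)$ be the smallest positive $\Delta_S$. In period $t$, a policy $\psi$ chooses $S_t\in\mathcal S$ from the history and observes the selection $X_t$. Its regret is

$$\mathrm{Regret}(T,\psi,v)=\mathsf E_v\sum_{t\le T}\Delta_{S_t}.$$

We call $\psi$ *uniformly polylogarithmic* if, for each compact subset of $\Theta$, there are $K$ and $p$ such that

$$\mathrm{Regret}(T,\psi,v)\le K\big(\log T/\Delta(v)\big)^p$$

for all $v$ in that subset and all $T\ge3$. This is a relaxed form of the condition that Garivier et al. (2019) use for independent arms. Such a condition makes second-order comparisons meaningful. It stops a policy from ignoring close alternatives for a very long time and hiding the loss in an instance-dependent constant.

Throughout, $\|\cdot\|$ is the maximum norm and $D_S(v,v')=\mathrm{KL}(p_v^S\,\|\,p_{v'}^S)$. Unless stated otherwise, the positive constants $c$ and $K$ and those in $O(\cdot)$ may depend on the instance and the policy, but not on time.

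### 1.2 Contributions and Organization

Section 2 studies a static convex program whose value $c^*(v)$ is the Graves–Lai constant of the model. Section 3 constructs a uniformly polylogarithmic policy, TC. For every $w$ and $C$, there is a closed null set $\Sigma\subset\Theta$ such that (Theorem 3.3)

$$\mathrm{Regret}(T,\mathrm{TC},v)\le c^*(v)\log T+\begin{cases}O(\log\log T),&v\notin\Sigma,\\ O(\sqrt{\log T}),&v\in\Sigma.\end{cases}$$

We assume no bound on the weights, no separation, and no uniqueness of the optimal assortment.

Section 4 shows that no uniformly polylogarithmic policy gains more than $O(\log\log T)$ over $c^*(v)\log T$ (Theorem 4.2). The optimal regret is therefore determined to within $O(\log\log T)$ at almost every $v$. Theorem 4.3 shows that the exceptional set cannot be removed and that the order $\sqrt{\log T}$ cannot be lowered.

The leading constant comes from earlier theory, and our contribution concerns the remainder. The results are statistical: the constants in the remainders are not explicit, and we give no efficient implementation of the policy.

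### 1.3 Literature Review

Sauré and Zeevi (2013) showed that $\log T$ is the right order of regret. Agrawal et al. (2019) removed the need to know the separation. For $v_i\le1$, they proved the bounds $\tilde O(\sqrt{NT})$ and $O(N^2\log(NT)/\Delta)$, and Chen and Wang (2018) nearly matched the first from below. Yang (2021) obtained $O(\sum_jC\log(NT)/\Delta_j)$. Here $j$ runs over the suboptimal products, and $\Delta_j$ is the smallest gap of an assortment containing $j$. These bounds do not identify the best coefficient of $\log T$.

That coefficient is described by Lai and Robbins (1985) and Graves and Lai (1997). The closest general upper bounds hold under regularity conditions. Dong and Ma (2023) attain $(c^*+o(1))\log T$. Wagenmaker and Foster (2023) attain $(1+\varepsilon)c^*\log T$ plus terms that grow as fractional powers of $\log T$. Remainders of order $\log\log T$ are known for independent arms (Honda and Takemura, 2015; Garivier et al., 2019). We know of no such result for assortment problems, where products share information and the best experiments must themselves be learned.

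We use several existing ideas:

- Tracking a plug-in design goes back to Chernoff (1959); see also Garivier and Kaufmann (2016). Our tracking rule is essentially that of Combes et al. (2017), without its multiplicative safety margin.
- Testing before committing, with a fallback policy, follows Lattimore and Szepesvári (2017) and Dong and Ma (2023).
- Preferring a lower-dimensional model whenever the data permit it is the device behind Hodges' estimator.
- Square-root terms caused by simultaneously binding constraints appear in sequential testing (Dragalin et al., 2000) and in revenue management (Bumpensanti and Wang, 2020).

## 2. Static Optimization

In this section $v$ is known. We seek the cheapest experiments that would confirm which assortments are optimal.

### 2.1 The Cost of Certification

As in Rusmevichientong et al. (2010), we start from the identity

$$V(S)\big(f_v(S)-\lambda\big)=\sum_{i\in S}v_i(w_i-\lambda)-\lambda.\tag{1}$$

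Let $z=Z^*(v)$, and call $u_i=v_i(w_i-z)$ the *score* of product $i$. By (1), the family $\mathcal O$ of optimal assortments consists of those with maximum total score, and that maximum is $z$.

Let $h$ be the $C$-th largest of the numbers $\max\{u_i,0\}$. The products that belong to some optimal assortment form the set $F=\{i:u_i\ge h\}$. Their weights can be learned without regret. Define

$$J=\{j:0<u_j<h\},\qquad \bar v_j=\frac{h}{w_j-z}\quad(j\in J).$$

**Lemma 2.1 (Confusing Alternatives).** *Suppose $v'_F=v_F$. Then $Z^*(v')>z$ if $v'_j>\bar v_j$ for some $j\in J$, and $Z^*(v')=z$ otherwise.*

*Proof.* The maximum of $\sum_{i\in S}v'_i(w_i-z)$ over assortments $S\subseteq F$ is $z$. A larger total is possible exactly when some $j\notin F$ has $v'_j(w_j-z)>h$. This requires $w_j>z$, and hence $j\in J$. Now apply (1) to $v'$. □

For $x\in\mathbb R_+^{\mathcal S}$ and $j\in J$, let

$$I_j(x,v)=\inf\Big\{\sum_Sx_SD_S(v,v'):\ v'_F=v_F,\ v'_j\ge\bar v_j\Big\}.$$

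By Lemma 2.1, the Graves–Lai program takes the form

$$c^*(v)=\min\Big\{\sum_Sx_S\Delta_S:\ x\ge0,\ \ x_S=0\ (S\in\mathcal O),\ \ I_j(x,v)\ge1\ (j\in J)\Big\}.\tag{2}$$

If $v'$ differs from $v$ on $S$ only at $j\in S$, then differentiating in $v'_j$ gives

$$V(S)D_S(v,v')=\iota\big(V(S)-v_j;\,v_j,v'_j\big),\qquad \iota(a;s,t)=\int_s^t\frac{a(y-s)}{y(a+y)}\,dy.\tag{3}$$

For $t>s$, the function $\iota$ is strictly increasing in $a$ and in $t$.

**Lemma 2.2 (Properties of the Program).**

*(a) The infimum defining $I_j$ is attained in the compact set*
$$\mathcal K_j=\{v':\ v'_F=v_F,\ v'_j=\bar v_j,\ v_i\le v'_i\le v_i\bar v_j/v_j\text{ for all }i\}.$$

*(b) Program (2) has a unique optimal solution $x(v)$ of least Euclidean norm, and $c^*(v)\le2\sum_{j\in J}h/(h-u_j)$.*

*Proof.* (a) Put $\phi_i=\log(v'_i/v_i)$, $\phi_0=0$ and $g(t)=e^t-1-t$. Then

$$D_S(v,v')=\min_{t\in\mathbb R}\sum_{i\in S\cup\{0\}}p_v^S(i)\,g(\phi_i-t).$$

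Project $t$ and every $\phi_i$ onto $[0,\log(\bar v_j/v_j)]$. Each difference $\phi_i-t$ moves toward zero without crossing it, so no $D_S$ increases.

(b) For $j\in J$, take an optimal assortment and replace a product of score $h$ by $j$. The resulting set $S$ has $\Delta_S=(h-u_j)/V(S)$. By (3), every alternative for $j$ satisfies

$$V(S)D_S(v,v')\ge\frac{(\bar v_j-v_j)^2}{2\bar v_j(1+\bar v_j)}.$$

So $S$ alone meets the $j$-th constraint at cost at most $2h(w_j-z+h)/(h-u_j)$, and $w_j-z+h\le1$. Each $I_j$ is concave and continuous in $x$, and $\Delta_S>0$ outside $\mathcal O$. The optimal set is therefore nonempty, compact and convex. □

A policy knows $v_F$ only approximately, so we need a stable form of Lemma 2.1. Its proof is in Appendix A.

**Lemma 2.3 (Nearby Alternatives).** *There are $K,\epsilon_0>0$ such that the following holds for $0<\epsilon\le\epsilon_0$ and $\eta>0$. Suppose that $\|v'_F-v_F\|\le\epsilon$, that $Z^*(v')\ge z-\eta$, and that no member of $\mathcal O$ is optimal for $v'$. Then either $v'_j\ge\bar v_j-K\epsilon$ for some $j\in J$, or $h>0$ and $v'_j\ge h/(2\eta)$ for some product $j$.*

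### 2.2 Sensitivity to the Preference Vector

We cannot assume that $x(v)$ is continuous. The next theorem replaces it by finitely many regular rules. Each rule is optimal on one piece of $\Theta$ and remains feasible near that piece. The proof, in Appendix B, uses o-minimal geometry.

**Theorem 2.4 (Piecewise Regular Designs).** *For each $w$ and $C$, there is a partition of $\Theta$ into pieces $\mathcal M_1,\dots,\mathcal M_L$ with the following properties.*

*(a) Each union $\mathcal M_1\cup\dots\cup\mathcal M_l$ is closed in $\Theta$. The union $\Sigma$ of the pieces that are not open is closed in $\Theta$ and has measure zero.*

*(b) On each piece $\mathcal M$, the sets $\mathcal O$, $F$, $J$ and the support $\mathcal B$ of $x(v)$ are constant. The set $G=(\bigcup_{S\in\mathcal B}S)\setminus F$ contains $J$.*

*(c) For each piece there are an open set $U$ with $\mathcal M\subseteq U\subseteq\Theta$ and positive locally Lipschitz functions $y_S$ $(S\in\mathcal B)$ and $b_j$ $(j\in J)$ on $U$. The value $y_S(\nu)$ depends only on $\nu_{F\cup G}$, and $b_j(\nu)$ depends only on $\nu_F$. On $\mathcal M$ they equal $x_S$ and $\bar v_j$. For every $\nu\in U$,*

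$$\sum_{S\in\mathcal B}y_S(\nu)D_S(\nu,v')\ge1\quad\text{whenever }v'_F=\nu_F\text{ and }v'_j\ge b_j(\nu)\text{ for some }j\in J.\tag{4}$$

*(d) If $\mathcal M$ is open, then $U=\mathcal M$ and $y$ is twice continuously differentiable.*

## 3. Dynamic Optimization

Our policy runs in cycles, and cycle $k$ has about $e^k$ periods. It first locates the piece containing $v$. It then offers each $S\in\mathcal B$ about $k\,y_S(\hat v)$ times in total, where $\hat v$ is a maximum likelihood estimate.

The error of $\hat v$ has order $k^{-1/2}$, which suggests that a safety margin of $\sqrt k$ observations is needed. Two facts avoid this cost. First, the MNL model is an exponential family, so the log-likelihood ratio against an alternative is *exactly* the information computed at $\hat v$. Second, when $y$ is smooth, the first-order effect of the estimation error on the cost is a martingale and has mean zero.

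The policy keeps three separate cumulative records, called survey, calibration and tracking. When speaking of cubes, we identify $\nu\in\Theta$ with the point $(\nu_i/(1+\nu_i))_i$ of $(0,1)^N$.

We also use the UCB1 rule of Auer et al. (2002), with assortments as arms. Over $n$ periods, its regret against its best arm is at most $\sum(8\log n/\delta+5\delta)$, where the sum runs over the positive gaps $\delta$ of its arms.

<u>Track-and-Certify (TC)</u>

**Parameters:** The partition of Theorem 2.4, the number $d=3(N+1)|\mathcal S|$, and the thresholds $\beta_k=k+(d+1)\log(k^4+1)$.

**Description:** Cycle $k=1,2,\dots$ has two phases.

1. **Exploration Phase.**

   (a) *Survey.* A round offers every singleton once. After $s$ rounds in total, let $\hat q$ be the vector of purchase frequencies. Let $\rho=\sqrt{20\log(k+1)/s}$, and let $Q(r)$ be the closed cube of radius $r$ about $\hat q$. Add rounds until $s\ge\sqrt k$, or until $s\ge1$ and $Q(7\rho)\subseteq\Theta\setminus\Sigma$. Select the first piece that meets $Q=Q(2\rho)$. The remaining steps use the objects attached to this piece.

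   (b) *Calibration.* Bring the calibration record of each $S\in\mathcal O$ up to $k^4$ observations. For $i\in F$, let $\hat v_i$ be the ratio of purchases of $i$ to no-purchases under a fixed $S\in\mathcal O$ containing $i$.

   (c) *Tracking.* Let $n_S$ be the number of tracking observations of $S$. Let $\hat v_G$ maximize the likelihood of the tracking observations of the members of $\mathcal B$, with the weights on $F$ held at $\hat v_F$. Obtain $\tilde v\in Q$ by clipping each coordinate of $\hat v$. A coordinate with no well-defined estimate is taken from the center of $Q$. While $\tilde v\in U$ and some $S\in\mathcal B$ has
   $$n_S<\min\{k^4,\ (\beta_k+1)\,y_S(\tilde v)\},$$
   offer such an $S$ once and recompute $\tilde v$.

   (d) *Test.* Let $\mathcal L(v')$ be the sum, over the three records and all $S$, of the number of observations of $S$ times $\mathrm{KL}(\hat p_S\|p_{v'}^S)$. Here $\hat p_S$ is the empirical distribution in that record. Let $\underline z_k$ be the average profit of the preceding exploitation phase minus $e^{-k/4}$, with $\underline z_1=0$. The test passes if $\mathcal L(v')\ge\beta_k$ for every $v'\in\Theta$ such that $Z^*(v')\ge\underline z_k$ and no member of $\mathcal O$ is optimal for $v'$.

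2. **Exploitation Phase.** Run a new copy of UCB1 for $\lceil e^k\rceil$ periods. Its arm set is $\mathcal O$ if the test passed, and $\mathcal S$ otherwise.

The next two theorems are proved in Appendices C and D.

**Theorem 3.1 (Cost of Exploration).** *The expected regret of the first $k\ge2$ exploration phases is at most $c^*(v)k+O(\sqrt k)$. If $v\notin\Sigma$, it is at most $c^*(v)k+O(\log k)$.*

**Theorem 3.2 (Accuracy of the Test).**

*(a) The arm set of cycle $k$ contains no optimal assortment with probability at most $Ke^{-k}k^{-4}$, where $K$ is an absolute constant.*

*(b) With probability $1-O(k^{-6})$, the arm set consists only of optimal assortments.*

Together they give our main result.

**Theorem 3.3 (Second-Order Regret Bound).** *For every $v\in\Theta$ and $T\ge3$,*

$$\mathrm{Regret}(T,\mathrm{TC},v)\le c^*(v)\log T+O\big(\sqrt{\log T}\big).$$

*For every $v\notin\Sigma$,*

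$$\mathrm{Regret}(T,\mathrm{TC},v)\le c^*(v)\log T+O(\log\log T).$$

*Moreover, the regret is always at most $K\big(\log^4T+\log^2T/\Delta(v)\big)$, where $K$ depends only on $N$. In particular, TC is uniformly polylogarithmic.*

*Proof.* Period $T$ falls within the first $k=\lceil\log T\rceil$ cycles. By Theorem 3.2(a), exploitation phases with no optimal arm cost at most an absolute constant in total, in expectation.

Any other exploitation phase, say in cycle $l$, has conditional expected regret at most $K|\mathcal S|\,l/\Delta(v)$ with $K$ absolute. Its regret is zero if all its arms are optimal. By Theorem 3.2(b), these phases cost $\sum_lO(l^{-5})=O(1)$. Theorem 3.1 now gives the first two bounds.

For the last bound, use the UCB1 estimate in place of Theorem 3.2(b), and note that there are at most $3|\mathcal S|k^4$ exploration periods. □

**A Version Without the Partition.** Let the survey always stop at $s=\lceil\log^2(k+1)\rceil$. Read $\mathcal O$, $F$, $\mathcal B$ and $G$ from program (2) at $\hat q$, and use $x(\tilde v)$ and $\Theta$ in place of $y(\tilde v)$ and $U$. If $\hat q\notin\Theta$, skip to exploitation with arm set $\mathcal S$. For $v\notin\Sigma$, property (5) of Appendix C still holds, because $\rho\to0$. The proofs are then unchanged except for the cost of the survey. This version has regret at most $c^*(v)\log T+O((\log\log T)^2)$ for every $v\notin\Sigma$.

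## 4. Lower Bounds

Fix a uniformly polylogarithmic policy $\psi$ and an instance $v$. Let $N_T$ be the number of periods $t\le T$ with $S_t\notin\mathcal O$, and let

$$\Lambda_T(v')=\sum_{t\le T}\log\frac{p_v^{S_t}(X_t)}{p_{v'}^{S_t}(X_t)}.$$

The following refinement of the Lai–Robbins change of measure shows that the policy must collect its evidence on most sample paths, and not just on average.

**Lemma 4.1 (Required Evidence).** *Let $\mathcal K\subset\Theta$ be a compact set of vectors $v'$, each with $v'_F=v_F$ and $v'_j\ge\bar v_j$ for some $j\in J$. Then*

$$\sup_{v'\in\mathcal K}\mathsf E_v\big(\log T-\Lambda_T(v')\big)_+=O(\log\log T).$$

*Proof.* Choose $p\ge1$ with $\mathsf E_vN_T=O(\log^pT)$, and put $\epsilon=\log^{-p}T$. We first move $v'$ to a nearby point whose gap is not too small.

With the weights on $F$ fixed, each $V(S)V(S')(f(S)-f(S'))$ is a polynomial in the remaining weights. Let $\Pi$ be the product of those that are not identically zero, and let $r$ be its degree. The top-degree coefficients of $t\mapsto\Pi(v'+\epsilon t)$ are $\epsilon^r$ times those of $\Pi$. All norms on polynomials of degree at most $r$ are equivalent. So there is a point $v''=v'+\epsilon t$, with $t_F=0$ and all other $t_i\in[1,2]$, at which $|\Pi|\ge c\epsilon^r$. The factors of $\Pi$ and the quantities $V(S)$ are bounded on compact sets, so $\Delta(v'')\ge c\epsilon^r$.

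By Lemma 2.1, no member of $\mathcal O$ is optimal for $v''$. Let $A=\{N_T\le T/2\}$. For some $p'$ and all large $T$,

$$\Pr\nolimits_{v''}(A)\le\frac{2\,\mathrm{Regret}(T,\psi,v'')}{T\Delta(v'')}\le\frac{\log^{p'}T}{T}.$$

Changing measure gives $\Pr_v\{A,\ \Lambda_T(v'')\le\log T-s\}\le e^{-s}\log^{p'}T$. Integrating over $s\ge0$, we obtain

$$\mathsf E_v\big[(\log T-\Lambda_T(v''))_+\mathbb 1_A\big]\le p'\log\log T+1.$$

The complement of $A$ contributes at most $\Pr_v(A^c)\log T+\mathsf E_ve^{-\Lambda_T(v'')}=O(1)$. Finally, $|\Lambda_T(v')-\Lambda_T(v'')|\le K\epsilon N_T$, which has expectation $O(1)$. □

**Theorem 4.2 (Lower Bound at Every Instance).** *For every uniformly polylogarithmic $\psi$ and every $v\in\Theta$,*

$$\mathrm{Regret}(T,\psi,v)\ge c^*(v)\log T-O(\log\log T).$$

*Proof.* For $S\notin\mathcal O$, let $x_S$ be the expected number of offers of $S$, and put $x_S=0$ otherwise. For $v'\in\mathcal K_j$, Lemma 4.1 gives

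$$\sum_Sx_SD_S(v,v')=\mathsf E_v\Lambda_T(v')\ge\ell,\qquad\text{where }\ell=\log T-K\log\log T.$$

By Lemma 2.2(a), $x/\ell$ is feasible for (2) once $\ell>0$. Its cost is the regret divided by $\ell$. □

The next theorem uses an instance with one popular but suboptimal product, which is the best reference for measuring many others. We choose its margin so that these experiments rule out the reference product at the same average speed as they rule out the others. A policy must then wait for the slower of two random walks. The proof is in Appendix E.

**Theorem 4.3 (The Square Root Is Necessary).** *There are an instance with $C=2$ and a unique optimal assortment, and a constant $c>0$, such that every uniformly polylogarithmic $\psi$ satisfies*

$$\mathrm{Regret}(T,\psi,v)\ge c^*(v)\log T+c\sqrt{\log T}\qquad\text{for all large }T.$$

## 5. Extensions and Future Work

Outside $\Sigma$, we have located the optimal regret within a window of width $O(\log\log T)$. We have not determined its position inside that window. It also remains to characterize the points of $\Sigma$ at which the square-root term is necessary. The proof of Theorem 4.3 suggests that the relevant feature is the existence of several dual solutions of (2).

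Computation is another open issue. Program (2) has a variable for every assortment, and Theorem 2.4 only asserts that a partition exists. A policy with the same remainders, explicit constants, and total running time polynomial in $N$ and $\log T$ would be of practical interest.

## A. Proof of Lemma 2.3

Suppose that neither conclusion holds, and put $z'=Z^*(v')$. By Lemma 2.1, resetting $v'_F$ to $v_F$ gives a vector with optimal profit $z$. Since $|\partial f_v(S)/\partial v_i|\le1$, we have $|z'-z|\le N\epsilon$. The scores $u'_i=v'_i(w_i-z')$ therefore satisfy $u'_i\ge h-K_1\epsilon$ on $F$, where $K_1$ does not depend on $K$.

Consider $j\notin F$. If $w_j<z$, then $u'_j<0$ when $\epsilon_0$ is small. Otherwise $0\le u_j<h$, so $h>0$ and $|F|\ge C$. There are two cases.

- If $w_j=z$, then $u'_j\le v'_j\eta<h/2$.
- If $j\in J$, then $u'_j\le(\bar v_j-K\epsilon)(w_j-z+N\epsilon)$.

For $K$ large and $\epsilon_0$ small, both bounds are below $h-K_1\epsilon$. Hence every optimal assortment for $v'$ lies inside $F$. But an assortment $S\subseteq F$ outside $\mathcal O$ has $f_{v'}(S)\le z-\Delta(v)+N\epsilon<z'$. So some member of $\mathcal O$ is optimal for $v'$, a contradiction. □

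## B. Proof of Theorem 2.4

Call a set or map *definable* if it is described by a first-order formula over the reals that uses real constants, $+$, $\times$, $<$ and $\exp$. Wilkie (1996) proved that this structure is o-minimal. We use two standard consequences, smooth cell decomposition and stratification (van den Dries and Miller, 1996, Section 4).

- **(O1)** The domain of a definable map has a finite definable partition such that, on each part, the map agrees with a twice continuously differentiable map defined on an open set containing that part.
- **(O2)** A finite definable partition of $\mathbb R^N$ has a finite refinement into differentiable submanifolds such that the closure of each part consists of that part and parts of lower dimension.

The map $v\mapsto x(v)$ is definable. Partition $\Theta$ according to the value of $(\mathcal O,J,\mathcal B)$, and consider one part. We have $J\subseteq G$, because $I_j(x(v),v)=0$ if $j$ belongs to no member of $\mathcal B$.

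Suppose that $v$ and $\nu$ lie in this part and agree on $F\cup G$. A vector supported on $\mathcal B$ then has the same cost and the same constraint values in both programs. Hence $x(v)$ and $x(\nu)$ are optimal for both programs, and minimality of the norm makes them equal. On this part, therefore, $x$ is a definable function of $v_{F\cup G}$.

Apply (O1) to that function and pull the partition back to $\Theta$. Refine by (O2), and list the pieces in order of increasing dimension. This proves (a) and (b). It also gives, for each piece $\mathcal M$, a twice continuously differentiable function $\xi$ of $\nu_{F\cup G}$ that is defined near $\mathcal M$ and equals $x$ on $\mathcal M$.

If $J=\emptyset$, then $\mathcal B=\emptyset$ and there is nothing to construct. Otherwise fix $S^\circ\in\mathcal O$ and set

$$b_j(\nu)=\frac{\min_{i\in F}\nu_i\big(w_i-f_\nu(S^\circ)\big)}{w_j-f_\nu(S^\circ)}.$$

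Let $U$ be the open subset of $\Theta$ on which $\xi_S$ is defined and positive for all $S\in\mathcal B$, and on which $w_j>f_\nu(S^\circ)$ and $b_j(\nu)>\nu_j$ for all $j\in J$. It contains $\mathcal M$.

Let $\mathcal I(\nu)$ be the infimum of $\sum_{S\in\mathcal B}\xi_S(\nu)D_S(\nu,v')$ over the vectors $v'$ allowed in (4). By the projection argument of Lemma 2.2(a), it suffices to consider

$$v'_i=\nu_i\big(b_j(\nu)/\nu_j\big)^{t_i},\qquad j\in J,\quad t\in[0,1]^N,\quad t_F=0,\quad t_j=1.$$

Thus $\mathcal I$ is a minimum, over a fixed compact set, of functions that are locally Lipschitz in $\nu$ uniformly over that set. So $\mathcal I$ is locally Lipschitz. It depends only on $\nu_{F\cup G}$, and it is positive because $J\subseteq G$. It equals one on $\mathcal M$, since an optimal solution of (2) has a tight constraint.

Now $y=\xi/\mathcal I$ satisfies (c). If $\mathcal M$ is open, replace $U$ by $\mathcal M$. There $y=\xi$, which proves (d). □

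## C. Proof of Theorem 3.1

Let $\mathcal M$ be the piece containing $v$. All objects below refer to this piece.

Generate the observations of each assortment in each record from a separate i.i.d. sequence. Call $k$ *good* if the following holds in every sequence: in every block of $m$ consecutive entries among the first $k^4$, each outcome count is within $\sqrt{20m\log(k+1)}$ of its mean. By Hoeffding's inequality, $k$ fails to be good with probability at most $2dk^8(k+1)^{-40}$.

Let $\kappa$ be the last index that is not good, or zero if there is none. Then $\Pr\{\kappa\ge t\}=O(t^{-31})$. In particular $\mathsf E\kappa^4<\infty$, and the event $\mathcal E_k=\{\kappa\le k^{1/5}\}$ has probability $1-O(k^{-6})$.

### C.1 The Survey

There are a constant $k_0$ and a compact cube $Q_0\subset U$ such that, in every cycle $k>\max\{\kappa,k_0\}$,

$$\begin{gathered}\mathcal M\text{ is selected},\qquad Q\subseteq Q_0,\qquad s\ge\log k,\\ Q\text{ contains the cube of radius }k^{-1/4}\text{ about }v.\end{gathered}\tag{5}$$

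To see this, note that $\hat q$ is within $\rho$ of $v$. The last claim follows because $s\le2\sqrt k$. The bound on $s$ holds because the survey stops only when $s\ge\sqrt k$ or $\rho\le1$. For the first two claims there are two cases.

If $v\in\Sigma$, the survey runs until $s\ge\sqrt k$, so $\rho\to0$. Take for $Q_0$ a small cube about $v$ that lies in $U$ and misses all earlier pieces. Theorem 2.4(a) makes this possible.

If $v\notin\Sigma$, let $\delta$ be the distance from $v$ to the complement of $\Theta\setminus\Sigma$ in the cube coordinates. Let $Q_0$ be the cube of radius $\delta/2$ about $v$. It is connected and misses $\Sigma$, so it lies in $\mathcal M$. For large $k$, either stopping condition implies $6\rho\le\delta$, and hence $Q\subseteq Q_0$. Moreover, no round is added once $8\rho<\delta$, so $s\le\sqrt\kappa+O(\log k)$.

The survey therefore costs $O(\sqrt k)$ in general, and $O(\log k)$ in expectation when $v\notin\Sigma$. After cycle $\max\{\kappa,k_0\}$, calibration incurs no regret and tracking uses only $\mathcal B$. So calibration, and tracking outside $\mathcal B$, cost $O(1+\mathsf E\kappa^4)=O(1)$. It remains to bound $\sum_{S\in\mathcal B}\Delta_S\mathsf En_S$ at the end of cycle $k$. We may assume $\mathcal B\neq\emptyset$.

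### C.2 The Estimator

In this subsection and the next, $k$ is large and $\mathcal E_k$ holds. Since $c\le y_S\le K$ on $Q_0$, the cap $l^4$ is inactive in every cycle $l\in(k^{1/5},k]$. At the end of such a cycle,

$$cl\le n_S\le\max\{k^{4/5},Kl\}\qquad(S\in\mathcal B).$$

Hence there is a constant $\zeta>0$ such that each $S\in\mathcal B$ receives a tracking observation in some cycle of $(\zeta k+1,k]$. Throughout the cycles in $[\zeta k,k]$, the vector $\alpha=(n_S/k)_{S\in\mathcal B}$ stays in a fixed compact cube of positive vectors.

The likelihood equations are

$$\sum_{S\in\mathcal B:\,i\in S}\alpha_S\big(\hat p_S(i)-p_{\hat v}^S(i)\big)=0\qquad(i\in G).\tag{6}$$

The log-likelihood has a negative definite Hessian in $\log v_G$, because every $i\in G$ is offered and the no-purchase weight is fixed. By the implicit function theorem and compactness, $\hat v_G=\Psi(\alpha,\hat p,\hat v_F)$ whenever $(\hat p,\hat v_F)$ is near $(p_v,v_F)$. The function $\Psi$ has bounded first and second derivatives, and $\Psi(\alpha,p_v,v_F)=v_G$ for every $\alpha$.

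Put $\varepsilon=\sqrt{(\log k)/k}$. In the tracking steps of the cycles in $[\zeta k,k]$, goodness of $k$ gives

$$\|\hat v_F-v_F\|=O(k^{-3/2}),\qquad\|\hat p-p_v\|=O(\varepsilon),\qquad\|\hat v_G-v_G\|=O(\varepsilon).\tag{7}$$

By (5), these coordinates are not clipped. We may therefore write $y(\hat v)$ for $y(\tilde v)$.

Consider two moments in these steps that are separated by at most $m=O(k)$ tracking observations. Between them, $\alpha$ changes by at most $m/k$, and $\partial_\alpha\Psi=O(\varepsilon)$. The block condition shows that $\hat p$ changes by $O(\sqrt{m\log k}/k+\varepsilon m/k)$. Since $\varepsilon m=O(\sqrt{m\log k})$, the estimates $\hat v$ and $\hat v'$ at the two moments satisfy

$$k\,\|y(\hat v)-y(\hat v')\|\le K\sqrt{(m+1)\log k}.\tag{8}$$

### C.3 The Overshoot

We claim that, at the end of cycle $k$,

$$0\le n_S-(\beta_k+1)y_S(\hat v)\le K\log k\qquad(S\in\mathcal B).\tag{9}$$

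The first inequality is the stopping rule. For the second, let $l$ be the last cycle up to $k$ in which $S$ received a tracking observation. Let $m$ be the number of all tracking observations in cycles $l,\dots,k$. Note that $1\le\beta_{i+1}-\beta_i\le K$ for all $i$.

Each assortment tracked in these cycles met its target at the end of cycle $l-1$. It was below its current target just before its last observation. Subtracting the two targets and using (8), we get

$$m\le K(k-l+1)+K\sqrt{(m+1)\log k}.$$

Hence $m+1\le K(k-l+\log k)$.

Now compare the target of $S$ just before its last observation with its final target. By (8) and $y_S\ge c$,

$$n_S-(\beta_k+1)y_S(\hat v)\le1-c(k-l)+K\sqrt{(k-l+\log k)\log k}.$$

The right side is $O(\log k)$ uniformly in $l$. This proves (9).

### C.4 Taking Expectations

At the end of cycle $k$, let $W$ collect the centered tracking counts $n_S(\hat p_S-p_v^S)$ for $S\in\mathcal B$. This is a martingale evaluated at a bounded stopping time. Since $n_S\le k^4$ always and $\Pr(\mathcal E_k^c)=O(k^{-6})$, we have

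$$\mathsf EW=0,\qquad\mathsf E[W\mathbb 1_{\mathcal E_k}]=O(1),\qquad\mathsf E\|W\|^2\le\mathsf E\sum_{S\in\mathcal B}n_S=O(k).$$

On $\mathcal E_k$, (7) and (9) give $\alpha=x(v)+O(\varepsilon)$. Therefore $\hat p_S-p_v^S=W_S/(kx_S(v))+O(\varepsilon^2)$. Expand $\Psi$ about $(x(v),p_v,v_F)$, where its derivative in $\alpha$ vanishes. For a fixed matrix $H$,

$$\hat v_{F\cup G}-v_{F\cup G}=HW/k+O(\varepsilon^2)\qquad\text{on }\mathcal E_k.$$

Since $y$ is Lipschitz on $Q_0$ and $y(v)=x(v)$, it follows that

$$\mathsf E[y(\hat v)\mathbb 1_{\mathcal E_k}]=x(v)+O(k^{-1/2}).$$

If $v\notin\Sigma$, expand $y$ to first order. The remainder is $O(\varepsilon^2)$ by (7), and the term linear in $W$ has expectation $O(1/k)$. The error above then improves to $O((\log k)/k)$.

By (9), $\mathsf En_S\le kx_S(v)+O(\sqrt k)$ in general, and $\mathsf En_S\le kx_S(v)+O(\log k)$ if $v\notin\Sigma$. Multiplying by $\Delta_S$ and summing completes the proof. □

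## D. Proof of Theorem 3.2

(a) If the arm set contains no optimal assortment, then $\underline z_k>z$ or $\mathcal L(v)\ge\beta_k$. By the Azuma–Hoeffding inequality, the first event has probability at most $\exp(-2e^{k/2-1})$.

For the second event, there are at most $(k^4+1)^d$ possible tables of outcome counts. Fix a table. The probability that the corresponding initial segments of the i.i.d. sequences produce it is at most $e^{-\mathcal L(v)}$, with $\mathcal L$ computed from that table (Cover and Thomas, 2006, Theorem 11.1.4). So the second event has probability at most $(k^4+1)^de^{-\beta_k}\le e^{-k}k^{-4}$.

(b) By (a) and the UCB1 bound, the exploitation phase of cycle $k-1$ has expected regret $O(k)$. Markov's inequality and the Azuma–Hoeffding inequality then show that $\underline z_k\ge z-2e^{-k/4}$, except with probability $O(ke^{-3k/4})$.

Assume this inequality and $\mathcal E_k$, and let $k$ be large. By (5), the correct piece is selected, so it suffices to show that the test passes. Take any $v'$ examined by the test, and put $\epsilon=k^{-5/4}$. By Lemma 2.3, one of three cases holds.

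*Case 1: $\|v'_F-v_F\|>\epsilon$.* The weights are recovered as ratios $p^S(i)/p^S(0)$, so $\|p_{v'}^S-p_v^S\|\ge c\epsilon$ for some $S\in\mathcal O$. The calibration frequencies are within $O(k^{-3/2})$ of $p_v^S$. Pinsker's inequality gives $\mathcal L(v')\ge ck^4\epsilon^2>\beta_k$.

*Case 2: $h>0$ and $v'_j\ge he^{k/4}/4$ for some $j$.* The survey record of $\{j\}$ gives

$$\mathcal L(v')\ge s\big[(1-\hat q_j)\log(1+v'_j)-\log2\big]\ge ck\log k>\beta_k.$$

Here we used $\hat q\in Q_0$ and $s\ge\log k$.

*Case 3: $\|v'_F-v_F\|\le\epsilon$ and $v'_j\ge\bar v_j-K\epsilon$ for some $j\in J$.* Obtain $v''$ from $v'$ by setting $v''_F=\hat v_F$ and $v''_j=\max\{v'_j,b_j(\tilde v)\}$. By (7), every log-weight changes by $O(\epsilon)$, and so does every log-probability. There are $O(k)$ tracking observations of members of $\mathcal B$. Keeping only these, we get

$$\mathcal L(v')\ge\sum_{S\in\mathcal B}n_S\,\mathrm{KL}(\hat p_S\|p_{v''}^S)-O(k\epsilon)\ge\sum_{S\in\mathcal B}n_S\sum_i\hat p_S(i)\log\frac{p_{\tilde v}^S(i)}{p_{v''}^S(i)}-O(k^{-1/4}).$$

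The logarithm equals $\log(\tilde v_i/v''_i)$ plus a term that does not depend on $i$. Moreover, $\log(\tilde v_i/v''_i)=0$ for $i\in F\cup\{0\}$. By (6), we may therefore replace $\hat p_S$ by $p_{\tilde v}^S$ without changing the double sum. It becomes $\sum_{S\in\mathcal B}n_SD_S(\tilde v,v'')$, which is at least $\beta_k+1$ by (4) and (9). Hence $\mathcal L(v')\ge\beta_k$. □

## E. Proof of Theorem 4.3

### E.1 The Instance

Let $m$ be a large integer. In E.1 and E.2, asymptotic notation refers to $m\to\infty$, with absolute constants. The number $b>2$ is chosen below.

| Products | $v_i$ | $w_i$ | $u_i$ | $\bar v_i$ |
|---|---|---|---|---|
| $1,2$ | $1/2$ | $1$ | $1/4$ | – |
| $3$ (the hub) | $2$ | $1/2+1/(4b)$ | $1/(2b)$ | $b$ |
| $4,\dots,m+3$ (the spokes) | $1$ | $5/8$ | $1/8$ | $2$ |

By (1), $z=1/2$, $h=1/4$ and $\mathcal O=\{\{1,2\}\}$. Put

$$\gamma=\tfrac14-\tfrac1{2b},\qquad r(S)=V(S)\Delta_S=\tfrac12-\sum_{i\in S}u_i,\qquad d_S(v')=V(S)D_S(v,v').$$

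Let $\mathcal P$ be the family of hub–spoke pairs, and let $\Phi=\sum_{S\in\mathcal P}d_S$. The function $\Phi$ is convex in $\log v'$. Its partial derivative in $\log v'_i$ is $4\sum_{S\in\mathcal P:\,i\in S}(p_{v'}^S(i)-p_v^S(i))$. All alternatives below agree with $v$ on products 1 and 2.

For a spoke $j$, let $v^j$ give weight $2$ to $j$, weight $a$ to the hub, and weight $(1+a)/3$ to every other spoke. Here $a$ solves

$$\frac a{3+a}+(m-1)\frac{3a}{4(1+a)}=\frac m2,$$

so $a=2+O(1/m)$. At $v^j$, the partial derivative of $\Phi$ is positive for $j$ and zero for the hub and the other spokes. Thus $v^j$ minimizes $\Phi$ subject to $v'_j\ge2$. The minimum $A$ does not depend on $j$ or $b$. Each pair not containing $j$ contributes $O(1/m^2)$, so (3) gives $A=\iota(3;1,2)+O(1/m)$.

Let $v^3$ give weight $b$ to the hub and weight $(1+b)/3$ to every spoke. In the same way, $v^3$ minimizes $\Phi$ subject to $v'_3\ge b$. For $S\in\mathcal P$, the spoke is chosen with probability $1/4$ under both $v$ and $v^3$, so $d_S(v^3)=\iota(1;2,b)$. Choose $b$ such that

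$$m\,\iota(1;2,b)=A.$$

Then $b-2$ and $\gamma$ both have exact order $m^{-1/2}$.

The vector with $x_S=4/A$ on $\mathcal P$, and zero elsewhere, is feasible for (2). With $\lambda=(1/8+\gamma)/A$, this gives

$$c^*(v)\le m\lambda.\tag{10}$$

### E.2 Two Dual Solutions

We compare $\lambda\sum_{j\ge4}d_S(v^j)$ with $r(S)$ for each $S\ne\{1,2\}$.

- If $S\in\mathcal P$, both equal $1/8+\gamma$, by symmetry.
- If $S$ has no spoke, the first is $O(1/m)$, while $r(S)\ge\gamma$.
- If $S$ has $q\ge1$ spokes and no hub, then $V(S)\le3$. By (3), the first is at most $\frac q8\,\iota(2;1,2)/\iota(3;1,2)+o(1)$, while $r(S)\ge q/8$.

For large $m$, the first quantity is strictly smaller in the last two cases. Define

$$L^1_T=\lambda\sum_{j\ge4}\Lambda_T(v^j),\qquad L^2_T=(1-\eta)L^1_T+\eta m\lambda\,\Lambda_T(v^3).$$

For sufficiently small $\eta,\delta>0$, depending on $m$, both processes have the following drift. In a period where $S$ is offered, the conditional mean increment equals $\Delta_S$ if $S\in\mathcal P\cup\mathcal O$. It is at most $\Delta_S-\delta$ otherwise.

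Let $M^1$ and $M^2$ be the martingale parts of the two processes, and put $M=M^1-M^2$. If $S=\{3,j\}$ is offered and $i$ is selected, the increment of $M$ is

$$\eta\lambda\Big[\sum_{j'\ge4}\log\frac{p_v^S(i)}{p_{v^{j'}}^S(i)}-m\log\frac{p_v^S(i)}{p_{v^3}^S(i)}\Big].$$

For $i\in\{0,3\}$, the sum is $O(1)$ and the second term has exact order $\sqrt m$. For $i=j$, the bracket equals $\log((3+a)/8)$. So all three values are nonzero when $m$ is large. We now fix such an $m$, together with $\eta$ and $\delta$.

### E.3 The Regret

Let $N'_T$ count the periods with $S_t\notin\mathcal P\cup\mathcal O$. For $e=1,2$, the drift bounds give

$$\sum_{t\le T}\Delta_{S_t}\ge\delta N'_T+L^e_T-M^e_T\ge\delta N'_T+m\lambda\log T-m\lambda\sum_{j\ge3}\big(\log T-\Lambda_T(v^j)\big)_+-M^e_T.$$

Take the larger of the two bounds on each path, and then take expectations. By Lemma 4.1 and (10),

$$\mathrm{Regret}(T,\psi,v)\ge c^*(v)\log T-O(\log\log T)+\delta\,\mathsf EN'_T+\tfrac12\mathsf E|M_T|.\tag{11}$$

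We have $\Lambda_T(v^3)\le KN_T$. By Lemma 4.1 and Markov's inequality, there is a constant $c_0>0$, depending only on the instance, such that $\Pr\{N_T\ge n\}\ge1/2$ for $n=\lfloor c_0\log T\rfloor$ and large $T$. If $\mathsf EN'_T\ge n/4$, the theorem follows from (11).

Otherwise, let $\tau$ be the earlier of $T$ and the period of the $n$-th suboptimal offer. The expected number of offers from $\mathcal P$ up to time $\tau$ is at least $n/4$. Each contributes an increment of $M$ that is bounded away from zero, so $\mathsf EM_\tau^2\ge cn$. Up to time $\tau$, the martingale has at most $n$ nonzero increments, all bounded. Burkholder's inequality therefore gives $\mathsf EM_\tau^4\le Kn^2$. Since $|M|$ is a submartingale, Hölder's inequality yields

$$\mathsf E|M_T|\ge\mathsf E|M_\tau|\ge\frac{(\mathsf EM_\tau^2)^{3/2}}{(\mathsf EM_\tau^4)^{1/2}}\ge c\sqrt n,$$

where $c$ depends only on the instance. Substituting into (11) completes the proof. □
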